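# An Elementary Proof of Universality for Optimal Transport Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport graph neural networks represent a graph by the Wasserstein distances from its node embeddings to a few prototype point clouds. Their main theoretical guarantee, due to Chen et al. (2020), is that sums of sigmoids of the squared distances approximate every continuous function on a compact set of point clouds, while sum aggregation does not. The original proof passes by duality to signed measures and then invokes a theorem on measures that agree on balls. We give a short direct proof that needs neither step. A geometric series produces bump functions, a packing bound limits their overlap, and a weighted sum of bumps removes a fixed fraction of any remaining error. The proof also shows that the prototypes can be chosen in the input domain.

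## 1 Introduction

To predict a property of a whole graph, a graph neural network must turn a cloud of node embeddings into a vector. Summation is the usual choice. The OT-GNN model of Chen, Bécigneul, Ganea, Barzilay and Jaakkola (2020) instead records the optimal transport (OT) costs between this cloud and several learned prototypes. Their Theorem 1 separates the two choices: the Wasserstein kernel is universal, and the aggregation kernel is not.

The only earlier proof that we know of is the original one, which follows Cybenko (1989). The Hahn–Banach and Riesz representation theorems produce a signed measure that annihilates all networks. Bounded convergence, applied to ever steeper sigmoids, is used to show that this measure vanishes on balls. The Hahn decomposition and a theorem of Hoffmann-Jørgensen (1975) then show that it is zero. That last theorem, which is only cited, carries the geometric difficulty.

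The steepening also needs a justification that the original proof omits. It uses units $\sigma(\lambda k(\cdot,\mathbf Q)+\beta)$ with $\lambda\to\infty$, whereas the definition of universality allows only $\lambda=1$. An inner product absorbs $\lambda$ into its second argument, but a squared distance does not.

We build the approximation directly. The natural attempt is a partition of unity made of bumps around prototypes. Normalizing the bumps, however, means dividing by their sum, an operation that the networks do not provide. The key observation is that dividing by a *constant* is enough. If the sum of the bumps lies between $1$ and $M$, dividing by $M$ recovers at least a fraction $1/M$ of the target everywhere, up to an arbitrarily small error. The same step can then be applied to what remains.

**Our contributions.** First, we prove the theorem without duality, signed measures or uniqueness theorems for measures. Beyond basic facts on compactness, we use only Weierstrass's theorem on an interval, the scaling of the volume of Euclidean balls, and Birkhoff's theorem. Second, we work with slope $\lambda=1$ throughout, as the statement requires. Third, we obtain at no extra cost that the prototypes can be taken from the compact set of inputs.

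## 2 Preliminaries

### 2.1 Optimal Transport Geometry

**Point clouds.** Fix integers $n,d\ge1$. Let $\mathcal X_d^n$ be the set of ***point clouds*** $\mathbf X=\{\mathbf x_i\}_{i=1}^n$, that is, multisets of $n$ points of $\mathbb R^d$. Our proof applies unchanged if repeated points are forbidden. An ***ordering*** of $\mathbf X$ is a tuple $x=(\mathbf x_1,\dots,\mathbf x_n)\in\mathbb R^{nd}$ that lists its points. We give $\mathbb R^{nd}$ the rescaled Euclidean norm defined by $|x|^2=\frac1n\sum_i\|\mathbf x_i\|_2^2$.

**Wasserstein distance.** A ***coupling*** is a nonnegative $n\times n$ matrix $\mathbf T$ whose rows and columns each sum to $1/n$. Minimizing over couplings, set

$$
\mathcal W_{\mathrm{L2}}(\mathbf X,\mathbf Y):=\min_{\mathbf T}\sum_{i,j}T_{ij}\|\mathbf x_i-\mathbf y_j\|_2^2,
\qquad \rho:=\sqrt{\mathcal W_{\mathrm{L2}}}.
$$

The following standard fact is proved in Appendix A.2 for completeness.

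**Proposition 1.** *For any ordering $x$ of $\mathbf X$,*

$$
\rho(\mathbf X,\mathbf Y)=\min\{\,|x-y| : y\text{ is an ordering of }\mathbf Y\,\}. \tag{1}
$$

*Moreover, $\rho$ is a metric on $\mathcal X_d^n$.*

Compactness and continuity refer to this metric. By (1), it induces the usual topology of $\mathbb R^{nd}$ modulo reordering.

### 2.2 Classical Tools

We use two theorems without proof.

**Weierstrass's theorem.** Every continuous real function on a compact interval is a uniform limit of polynomials.

**Birkhoff's theorem** (Birkhoff 1946). Every nonnegative square matrix whose rows and columns each sum to $1$ is a convex combination of permutation matrices.

## 3 Theoretical Analysis

### 3.1 Universality

Let $\sigma(t)=1/(1+e^{-t})$ be the sigmoid. For compact $\mathcal X$, let $\mathcal C(\mathcal X)$ be the space of continuous real functions on $\mathcal X$ with the sup norm $\|\cdot\|_\infty$. We use the definition of Chen et al. (2020).

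**Universal kernels.** A kernel $k$ on $\mathcal X_d^n$ is ***universal*** if, for every compact $\mathcal X\subset\mathcal X_d^n$, the functions

$$
\sum_{j=1}^m\alpha_j\,\sigma\big(k(\cdot,\mathbf Q_j)+\beta_j\big),
\qquad m\ge1,\quad \alpha_j,\beta_j\in\mathbb R,\quad \mathbf Q_j\in\mathcal X_d^n, \tag{2}
$$

are dense in $\mathcal C(\mathcal X)$. The clouds $\mathbf Q_j$ are called ***prototypes***.

Sum aggregation corresponds to the kernel $\mathfrak{agg}(\mathbf X,\mathbf Y):=\langle\sum_i\mathbf x_i,\sum_j\mathbf y_j\rangle$.

**Theorem 1** (Chen et al. 2020). *Let $d\ge1$.*

*i) For every $n\ge1$, the kernel $\mathcal W_{\mathrm{L2}}$ **is universal**.*

*ii) For every $n\ge2$, the kernel $\mathfrak{agg}$ **is not universal**.*

*Proof:* The full argument is in Appendix A.1. For i), we show that the closure $S$ of the networks satisfies $\operatorname{dist}(f,S)\le(1-5^{-nd})\|f\|_\infty$ for every $f\in\mathcal C(\mathcal X)$. No proper closed subspace has this property.

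The condition $n\ge2$ is implicit in the original statement, and it is necessary. For $n=1$, the kernel $\mathfrak{agg}$ is the inner product of $\mathbb R^d$, which is universal by Cybenko (1989).

**Implications.** Our proof uses only prototypes that belong to $\mathcal X$. Thus, if $\mathcal X$ is a compact set of embeddings of actual graphs, embeddings of actual graphs also suffice as prototypes.

### 3.2 The Role of Dimension

Is it enough that $\rho$ is a metric? It is not. Davies (1971) constructed a compact metric space with two distinct Borel probability measures that agree on all closed balls. In that space, the distance to any fixed prototype has the same law under both measures. Every function of the form (2), with $k$ the squared distance, therefore has the same integral under both. Some continuous function does not, so density fails.

Any proof must thus use a further property of point clouds. Ours uses one, the packing bound in Lemma 2.

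## 4 Related Work

**Related Work on Measures and Balls.** The density of radial functions is the dual form of the statement that measures are determined by their values on balls. Classical sufficient conditions for the latter are due to Christensen (1970) and Hoffmann-Jørgensen (1975). The case of doubling spaces, which include $\mathcal X_d^n$, is attributed to unpublished work of Anderson; see van Delft (2026) for the history and for recent characterizations. We therefore do not claim this density as a new fact. Our contribution is a direct proof of Theorem 1 that uses none of these results.

**Related Work on Universal Approximation.** Park and Sandberg (1991) proved universality of Euclidean radial basis function networks with adjustable width. On non-Euclidean domains, one can compose an injective feature map with a Euclidean network (Kratsios and Bilokopytov 2020). For point clouds, the max filters of Cahill et al. (2022) provide such a map. This approach feeds several prototypes into each nonlinearity, so it does not give the form (2), in which each unit sees one prototype.

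**Related Work on the Proof Techniques.** Each of our steps has a classical source. Lemma 1 adapts the method of Leshno et al. (1993), who extract monomials by varying a parameter of the activation and then apply Weierstrass's theorem. Lemma 2 is the standard packing argument for separated nets (see Heinonen 2001). The final step is the argument of Riesz's lemma (Riesz 1918), and the same error reduction drives the usual proof of the Tietze extension theorem. Its closest use that we know of is by Filippov and Oswald (1995), who iterate an approximation with fixed relative error to represent $L_p$ functions by translates and dilates of one function.

## 5 Conclusion

Universality of the Wasserstein kernel follows from three elementary facts. Shifted sigmoids approximate radial bumps, bumps on a separated net have bounded overlap, and a fixed relative reduction of the error can be repeated. The resulting proof is self-contained, covers the networks exactly as they were originally defined, and keeps the prototypes in the input domain.

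## Appendix A: Theoretical Results

### A.1 Proof of Theorem 1

**1. The aggregation kernel.** Let $n\ge2$ and let $\mathbf e\in\mathbb R^d$ be nonzero. The clouds $\mathbf X=\{(2i-n-1)\mathbf e\}_{i=1}^n$ and $\mathbf Y=\{2(2i-n-1)\mathbf e\}_{i=1}^n$ are distinct, and each sums to zero. On the compact set $\{\mathbf X,\mathbf Y\}$, every function (2) with $k=\mathfrak{agg}$ is therefore constant. Its distance from the continuous function $\mathbf X\mapsto0$, $\mathbf Y\mapsto1$ is at least $1/2$. This proves ii).

**2. The Wasserstein kernel.** Fix a nonempty compact set $\mathcal X\subset\mathcal X_d^n$.

**Notation.** Put $M=5^{nd}$. Let $S\subset\mathcal C(\mathcal X)$ be the closed linear span of the functions $\sigma(\mathcal W_{\mathrm{L2}}(\cdot,\mathbf Q)+\beta)$ with $\mathbf Q\in\mathcal X$ and $\beta\in\mathbb R$. It suffices to show that $S=\mathcal C(\mathcal X)$.

**Lemma 1.** *If $\mathbf Q\in\mathcal X$ and $\varphi:[0,\infty)\to\mathbb R$ is continuous, then $\varphi(\rho(\cdot,\mathbf Q))\in S$.*

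*Proof:* Let $u=e^{-\mathcal W_{\mathrm{L2}}(\cdot,\mathbf Q)}$. By compactness, $u$ takes values in some interval $[a,1]$ with $a>0$. For every $s>0$, the space $S$ contains

$$
\sigma\big(\mathcal W_{\mathrm{L2}}(\cdot,\mathbf Q)-\log s\big)
=\frac1{1+su}
=\sum_{j=0}^{\ell-1}(-s)^ju^j+(-s)^\ell\,\frac{u^\ell}{1+su},
$$

where $\ell\ge0$ is any integer. Suppose that $u^j\in S$ for all $0\le j<\ell$, which is vacuous for $\ell=0$. Then $u^\ell/(1+su)\in S$. This function is uniformly within $s$ of $u^\ell$, so letting $s\to0$ gives $u^\ell\in S$.

By induction, $S$ contains all polynomials in $u$. Now apply Weierstrass's theorem to $t\mapsto\varphi(\sqrt{-\log t})$ on $[a,1]$. $\square$

**Lemma 2.** *For every $r>0$ there are $\mathbf Q_1,\dots,\mathbf Q_m\in\mathcal X$ such that each $\mathbf X\in\mathcal X$ satisfies $\rho(\mathbf X,\mathbf Q_j)<r$ for at least one index $j$, and $\rho(\mathbf X,\mathbf Q_j)<2r$ for at most $M$ indices $j$.*

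*Proof:* Choose clouds in $\mathcal X$ one at a time, each at distance at least $r$ from the previous ones, for as long as possible. The process stops by compactness, which gives the first claim.

Fix an ordering $x$ of $\mathbf X$. For each $j$ with $\rho(\mathbf X,\mathbf Q_j)<2r$, formula (1) provides an ordering $q_j$ of $\mathbf Q_j$ with $|x-q_j|<2r$. It also gives $|q_i-q_j|\ge\rho(\mathbf Q_i,\mathbf Q_j)\ge r$ for $i\ne j$. The open balls of radius $r/2$ around these points of $\mathbb R^{nd}$ are thus disjoint, and they lie in the ball of radius $5r/2$ around $x$. Comparing volumes, there are at most $5^{nd}$ of them. $\square$

**Reducing the error.** Let $f\in\mathcal C(\mathcal X)$ and $\varepsilon>0$. By uniform continuity, choose $r>0$ such that $|f(\mathbf X)-f(\mathbf Y)|\le\varepsilon$ whenever $\rho(\mathbf X,\mathbf Y)<2r$. Take $\mathbf Q_1,\dots,\mathbf Q_m$ from Lemma 2. Let $\varphi$ equal $1$ on $[0,r]$, equal $0$ on $[2r,\infty)$, and be affine on $[r,2r]$. Define

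$$
b_j=\frac1M\,\varphi\big(\rho(\cdot,\mathbf Q_j)\big),
\qquad
g=\sum_jf(\mathbf Q_j)\,b_j .
$$

Lemma 1 gives $g\in S$, and Lemma 2 gives $\frac1M\le\sum_jb_j\le1$ on $\mathcal X$. Each $b_j$ is nonnegative, and $|f-f(\mathbf Q_j)|\le\varepsilon$ wherever $b_j\neq0$. Hence, everywhere on $\mathcal X$,

$$
|f-g|\le\Big(1-\sum_jb_j\Big)|f|+\sum_jb_j\,|f-f(\mathbf Q_j)|
\le\Big(1-\frac1M\Big)\|f\|_\infty+\varepsilon .
$$

Since $\varepsilon$ is arbitrary, $\operatorname{dist}(f,S)\le(1-\frac1M)\|f\|_\infty$ for every $f\in\mathcal C(\mathcal X)$.

Apply this bound to $f-h$ with $h\in S$. The left side does not change, because $S$ is a linear subspace. Taking the infimum over $h$ yields

$$
\operatorname{dist}(f,S)\le\Big(1-\frac1M\Big)\operatorname{dist}(f,S).
$$

So $\operatorname{dist}(f,S)=0$, and $f\in S$. This proves i). $\square$

### A.2 Proof of Proposition 1

By Birkhoff's theorem, the couplings are the convex combinations of the matrices $\frac1n\mathbf P$, where $\mathbf P$ is a permutation matrix. The transport cost is linear in the coupling, so one of these matrices attains the minimum. This is (1).

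The function $\rho$ is symmetric by definition, and by (1) it vanishes exactly when the two clouds coincide. For the triangle inequality, fix an ordering $x$ of $\mathbf X$. Use (1) to choose an ordering $y$ of $\mathbf Y$ with $|x-y|=\rho(\mathbf X,\mathbf Y)$, and then an ordering $z$ of $\mathbf Z$ with $|y-z|=\rho(\mathbf Y,\mathbf Z)$. Then $\rho(\mathbf X,\mathbf Z)\le|x-z|\le\rho(\mathbf X,\mathbf Y)+\rho(\mathbf Y,\mathbf Z)$. $\square$
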